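# COMMIT WHAT YOU KNOW: A SHORT PROOF OF POLYLOGARITHMIC NASH-VALUE REGRET IN BANDIT MATRIX GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner in an unknown zero-sum game receives one noisy payoff per round, from a column chosen by an opponent who has seen its mixed strategy. A recent paper shows that $O(\log T\log\log T)$ Nash-value regret is attainable at fixed confidence in every square game with a unique, fully mixed equilibrium. We give a short, self-contained proof of this guarantee using a simpler learner. The learner commits probability to each row according to a lower confidence bound on its equilibrium weight. It allocates the remaining mass by regret matching on optimistic payoffs. If that mass is of order $r$, then $s$ rounds of learning cost about $r\sqrt s$, while optimism supplies a surplus of order $r^2s$. The resulting bound is smaller than a single term of the earlier explicit bound.

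## 1 INTRODUCTION

Suppose a player must earn the value of a matrix game that it has never seen. In each round it reveals a mixed strategy, the opponent answers with a column, and a single entry is sampled. The opponent thus decides which columns can be learned, and may keep some of them hidden forever.

How far below the value must the player fall? Optimistic play limits the shortfall over $T$ rounds to roughly $\sqrt T$ (O'Donoghue et al., 2021), and Maiti et al. (2026) reach a polylogarithmic rate in $2\times2$ games. The main theorem of Anonymous (2026) gives $O(\log T\log\log T)$ at fixed confidence in any dimension, provided the equilibrium is unique and fully mixed. Its constant is polynomial in instance parameters unknown to the learner.

The difficulty is that columns are learned at unequal speeds. The earlier learner, IC-RF, handles this with a global mode that plays restricted games under forced exploration, a certificate for the estimated saddle point, and a local mode built from several online controllers. Its analysis transfers surplus between accuracy scales and treats rare and frequent columns separately.

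We show that these mechanisms can be dropped. Raise every payoff by its confidence width. If the equilibrium is still uncertain on a probability mass $r$, the value of the game rises by at least a constant times $r$, whichever entries are responsible. A no-regret rule that controls mass of order $r$ therefore competes with a strategy whose optimistic payoff exceeds the value by order $r^2$. Over $s$ rounds, its Nash-value regret has the form
$$
C\,r\sqrt s-c\,r^2s\;\le\;\frac{C^2}{4c}.
$$
This holds for every $r$ and $s$, so no warm-up is needed. Restarting whenever $r$ halves gives the theorem.

Our contributions are as follows.

1. *The same guarantee from a simpler learner.* We keep the game class, feedback, opponents, confidence dependence and rate of Theorem 1 of Anonymous (2026). We replace IC-RF by Commit-and-Match (CAM), which has one mode and no step size.
2. *One inequality in place of the case analysis.* Lemma 1 converts uncertainty about the equilibrium into optimistic value. The proof never asks whether a column is rare or frequent.
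3. *A smaller explicit bound.* The instance constant is $O(d^2/(\rho\gamma^2))$, where $\rho$ is the least equilibrium row probability and $\gamma$ is the column-deletion gap. There is no condition number or certification cost.

## 2 RELATED WORK

**Fast Nash-value regret.** Maiti et al. (2026) introduced small corrections around an estimated equilibrium, driven by the opponent's actions, and exploited the surplus from a withheld column. Anonymous (2026) is the closest work. From it we take the deletion gap and the argument for its positivity, the mixture of the equilibrium with a deleted-column maximin strategy, and restarts when an uncertainty measure halves. We invoke none of its results.

Zhang (2026) proves $O(\log^2T)$ expected regret for all finite games. That theorem covers more games, but does not state the fixed-confidence rate or a polynomial constant. Its proof completes unsampled entries optimistically, identifies supports by logarithmic centering, certifies independent payoff differences, shrinks their coefficients, and tracks a moving comparator. The completed games can be degenerate even when the true game is fully mixed. Zhang also scales local adjustments by uncertainty and leaves room for a profitable comparator, as we do. Both earlier proofs for general dimension begin their local analysis only once an estimated linear system is accurate enough. Ours applies from the first round.

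**Optimism and no-regret learning.** Optimistic payoff matrices and the summation of confidence widths appear in O'Donoghue et al. (2021). Sessa et al. (2019) and Li et al. (2024) feed optimistic estimates to full-information learners to control external regret. Regret matching is due to Hart & Mas-Colell (2000), and its potential argument to Blackwell (1956). Reserving part of an unknown optimal allocation in advance resembles the pre-sampling of Fontaine et al. (2019).

**Classical tools.** The kernel computation in Proposition 1 belongs to the theory of completely mixed games (Kaplansky, 1945). The dyadic union bound behind the $\log\log T$ factor is standard; see Howard et al. (2021). We include both arguments.

## 3 SETTING

**Interaction and feedback.** Fix $d\ge2$ and an unknown matrix $A\in[0,1]^{d\times d}$. Let $\Delta_d$ be the probability simplex and $A_{:j}$ the $j$th column of $A$. In round $t$, the learner announces $p_t\in\Delta_d$. The opponent, who may use $A$, $p_t$ and the history $\mathcal F_{t-1}$, selects $j_t$. A row $i_t\sim p_t$ is then drawn, and the learner sees $(i_t,j_t,Y_t)$, where
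$$
Y_t\in[0,1],\qquad \mathbb E[Y_t\mid\mathcal F_{t-1},p_t,j_t,i_t]=A_{i_tj_t}. \tag{1}
$$

**Performance measure.** For any matrix $M$ with $d$ rows, put $v(M)=\max_{p\in\Delta_d}\min_jp^\top M_{:j}$, and write $v=v(A)$. The Nash-value regret is
$$
R_T=\sum_{t=1}^T\bigl(v-p_t^\top A_{:j_t}\bigr).
$$

**Instance class.** We use the hypothesis of Anonymous (2026).

**Assumption 1 (Unique fully mixed equilibrium).** *The game has exactly one equilibrium $(x^\star,y^\star)$, and all coordinates of $x^\star$ and $y^\star$ are positive.*

Every column pays at least $v$ against $x^\star$, and the $y^\star$-average of these payoffs is $v$. The rows behave symmetrically. Full support therefore gives
$$
A^\top x^\star=v\mathbf 1,\qquad Ay^\star=v\mathbf 1. \tag{2}
$$
Let $A_{-j}$ be $A$ without column $j$, and define
$$
\rho=\min_ix_i^\star,\qquad \gamma=\min_j\{v(A_{-j})-v\}\le1.
$$
The deletion gap $\gamma$ is called $\Delta_{\rm del}$ in the earlier paper; Proposition 1 shows that it is positive. For each $j$, fix $z^{(j)}\in\Delta_d$ with
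$$
(z^{(j)})^\top A_{:k}\ge v+\gamma\qquad\text{for all }k\ne j. \tag{3}
$$
Inequalities, absolute values and positive parts $(\cdot)^+$ of vectors and matrices are entrywise.

## 4 METHOD

CAM splits its strategy into a committed part, which is fixed during an epoch, and a free part, which reacts to the opponent. Given a horizon $T\ge2$ and $\delta\in(0,1)$, set
$$
K=1+\lceil\log_2T\rceil,\qquad L=\log(4d^2K/\delta).
$$
Let $N_{t,ij}$ and $\widehat A_{t,ij}$ be the number and the mean of the observations of entry $(i,j)$ before round $t$. Its width is
$$
W_{t,ij}=\min\Bigl\{1,\sqrt{L/N_{t,ij}}\Bigr\}.
$$
An unobserved entry has mean $0$ and width $1$. Widths never increase.

### 4.1 Committed mass

By (2), $x^\star$ earns the same payoff against all columns. The strategies that might have this property form the polytope
$$
X_t=\Bigl\{x\in\Delta_d:\ \text{for some }c\in\mathbb R,\ \ |x^\top\widehat A_{t,:j}-c|\le x^\top W_{t,:j}\ \text{ for all }j\Bigr\}.
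$$
Define
$$
\ell_{t,i}=\min_{x\in X_t}x_i,\qquad r_t=1-\sum_i\ell_{t,i}\in[0,1], \tag{4}
$$
with $\ell_t=0$ if $X_t$ is empty. Thus $\ell_t$ is a lower confidence bound on $x^\star$, and $r_t$ is the equilibrium mass whose location is still unknown. Computing them takes $d$ linear programs in the $d+1$ variables $(x,c)$.

### 4.2 Optimistic play with the free mass

An epoch freezes a pair $(\ell,r)$ and commits the vector $(1-r)\ell$, whose mass is $(1-r)^2$. The free mass is $r(2-r)$. The factor $1-r$ leaves room to move: if $\ell\le x^\star$, every mixture $(1-r)x^\star+ru$ with $u\in\Delta_d$ remains playable.

Regret matching allocates the free mass using the payoffs $\widehat A_t+2W_t$. One copy of $W_t$ covers the estimation error, and the other creates the surplus.

### 4.3 Complete algorithm

**Algorithm 1** CAM (Commit-and-Match)

**Require:** horizon $T$ and confidence level $\delta$.

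For $t=1,\dots,T$:

1. Compute $(\ell_t,r_t)$ from (4).
2. If $t=1$ or $r_t<r/2$, start a new epoch: set $(\ell,r)\leftarrow(\ell_t,r_t)$ and $G\leftarrow0\in\mathbb R^d$.
3. Set $q_t=G^+/\|G^+\|_1$, or $q_t=\mathbf 1/d$ if $G^+=0$.
4. Announce $p_t=(1-r)\ell+r(2-r)q_t$ and observe $(i_t,j_t,Y_t)$.
5. Set $g_t=\widehat A_{t,:j_t}+2W_{t,:j_t}$ and $G\leftarrow G+g_t-(q_t^\top g_t)\mathbf 1$.

Observations are kept across epochs.

### 4.4 Theoretical results and scope

**Theorem 1 (Instance-dependent regret).** *Suppose that Assumption 1 and (1) hold. For every $T\ge2$, every $\delta\in(0,1)$ and every adaptive opponent, CAM satisfies, with probability at least $1-\delta$,*
$$
R_T\le\frac{3000\,d^2KL}{\rho\gamma^2}. \tag{5}
$$
*In particular,*
$$
R_T\le C_A\log T\,\Bigl\{\log\frac d\delta+\log(1+\log T)\Bigr\},
$$
*where $C_A$ is a universal multiple of $d^2/(\rho\gamma^2)$. The learner is given only $d$, $T$ and $\delta$.*

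This also yields the explicit bound in Theorem 1 of Anonymous (2026), which in our notation is a universal multiple of
$$
\frac{d^2\mathcal L}{\Gamma_{\rm cert}^3}+\frac{\sqrt d\log T}{\Gamma_{\rm cert}}+(K+1)\Bigl\{\frac1{\Gamma_{\rm cert}^2}+\frac{d\mathcal L}{\Gamma_{\rm cert}\,\rho\gamma}+\frac{\sqrt d}{\Gamma_{\rm cert}}\Bigr\}.
$$
The definitions in that paper's equations (12) and (33) give $\mathcal L\ge L$ and $\Gamma_{\rm cert}\le\gamma/(64d)$. Hence the right side of (5) is at most $47Kd\mathcal L/(\Gamma_{\rm cert}\rho\gamma)$, and the middle term in braces alone accounts for it.

The proof uses the following property of the game.

**Proposition 1 (Relative stability of the equilibrium).** *Under Assumption 1, $\gamma>0$, and every $x\in\Delta_d$ satisfies*
$$
\max_i\Bigl|\frac{x_i}{x_i^\star}-1\Bigr|\le\frac1\gamma\max_j\bigl|x^\top A_{:j}-v\bigr|. \tag{6}
$$

Taking $x$ to be a pure row in (6) gives $1/\rho\le1+1/\gamma\le2/\gamma$. Thus $C_A=O(d^2/\gamma^3)$, so the dimension and the deletion gap suffice to control the regret. Appendix A proves Theorem 1, and Appendix E proves Proposition 1.

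## 5 CONCLUSION

In a game with a unique, fully mixed equilibrium, uncertainty about that equilibrium forces a proportional increase in the optimistic value. Regret matching on the uncertain mass collects enough of this increase to pay for learning. This gives the $O(\log T\log\log T)$ guarantee by one calculation that applies to every epoch.

**Limitations.** We prove the guarantee with a new learner and make no claim about IC-RF itself. The separate lower bound, bit-complexity analysis and experiments of Anonymous (2026) are not revisited. Our argument needs Assumption 1 and does not recover the general-game theorem of Zhang (2026). Constants have not been optimized.

## APPENDIX

## A PROOF OF THEOREM 1

Call round $t$ *accurate* if $|\widehat A_t-A|\le W_t$, and put
$$
\mu_t=\sum_ip_{t,i}W_{t,ij_t}^2.
$$
Lemmas 1 and 2 below are deterministic statements about accurate rounds. Probability enters only in Lemma 3.

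*Proof of Theorem 1.* By Lemma 3, with probability at least $1-\delta$ all rounds are accurate and $\sum_t\mu_t\le3d^2KL$. Work on this event.

The frozen value $r$ starts at most at $1$ and at least halves at each restart. Every epoch after the first $K$ therefore has $r\le2^{-K}\le1/(2T)$. By Lemma 2(a), these epochs contribute at most $1$ in total. Applying Lemma 2(b) to the others gives
$$
R_T\le1+\frac{864}{\gamma^2}\Bigl(dK+\frac{3d^2KL}{\rho}\Bigr)\le\frac{3000\,d^2KL}{\rho\gamma^2},
$$
where we used $\gamma\le1$ and $dL/\rho\ge4$. The second form of the bound follows from the definitions of $K$ and $L$. □

## B UNCERTAIN MASS AND OPTIMISTIC VALUE

**Lemma 1 (Uncertainty gives surplus).** *In an accurate round, $\ell_t\le x^\star$ and*
$$
v(A+W_t)\ge v+\frac{\gamma^2r_t}{24}.
$$

*Proof.* By (2) and accuracy, $x^\star\in X_t$ with $c=v$. Hence $\ell_t\le x^\star$. Let $\varepsilon=\max_k(x^\star)^\top W_{t,:k}\le1$, attained at column $j$. It suffices to prove
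$$
v(A+W_t)\ge v+\frac{\gamma\varepsilon}{3}
\qquad\text{and}\qquad
r_t\le\frac{8\varepsilon}{\gamma}.
$$

For the first inequality, play $(1-\varepsilon/3)x^\star+(\varepsilon/3)z^{(j)}$ in the game $A+W_t$. By (2) and (3), this earns at least $v+\gamma\varepsilon/3$ against every column $k\ne j$. Against column $j$ it earns at least
$$
(1-\varepsilon/3)(v+\varepsilon)\ge v+\varepsilon/3\ge v+\gamma\varepsilon/3,
$$
because payoffs are nonnegative and $v+\varepsilon\le2$.

The second inequality is trivial unless $8\varepsilon<\gamma$. In that case, take $x\in X_t$ with its level $c$, and let $\theta=\max_i|x_i/x_i^\star-1|$. Since $x\le(1+\theta)x^\star$, accuracy gives
$$
|x^\top A_{:k}-c|\le2x^\top W_{t,:k}\le2(1+\theta)\varepsilon\qquad\text{for all }k.
$$
The $y^\star$-average of the payoffs $x^\top A_{:k}$ is $v$, so also $|v-c|\le2(1+\theta)\varepsilon$. Proposition 1 now yields
$$
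\theta\le\frac{4(1+\theta)\varepsilon}{\gamma}\le\frac{4\varepsilon}{\gamma}+\frac\theta2.
$$
Thus $\theta\le8\varepsilon/\gamma$ for every $x\in X_t$, and $\ell_t\ge(1-8\varepsilon/\gamma)x^\star$. Summing coordinates gives $r_t\le8\varepsilon/\gamma$. □

## C REGRET IN ONE EPOCH

**Lemma 2 (Epoch bound).** *Let $I$ be an epoch with frozen pair $(\ell,r)$, and suppose all its rounds are accurate. Put $V=\rho^{-1}\sum_{t\in I}\mu_t$. Then:*

*(a) each round of $I$ has regret at most $2r$;*

*(b) the total regret of $I$ is at most $864(d+V)/\gamma^2$.*

*Proof.* Write $s=|I|$, $m=(1-r)\ell$ and $a=r(2-r)\le2r$, so that $p_t=m+aq_t$. By Lemma 1, $\ell\le x^\star$. Hence $x^\star-m$ is nonnegative with total mass $a$, and
$$
v-p_t^\top A_{:j_t}=(x^\star-p_t)^\top A_{:j_t}\le(x^\star-m)^\top A_{:j_t}\le a.
$$
This proves (a). Part (b) combines three estimates.

*Widths.* Since $x_i^\star-m_i\le a$, we have $p_{t,i}\ge(m_i+a)q_{t,i}\ge\rho q_{t,i}$. By Cauchy–Schwarz,
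$$
\sum_{t\in I}q_t^\top W_{t,:j_t}\le\Bigl(s\sum_{t\in I}\sum_iq_{t,i}W_{t,ij_t}^2\Bigr)^{1/2}\le\sqrt{sV}. \tag{7}
$$

*Regret matching.* The increment $b_t=g_t-(q_t^\top g_t)\mathbf 1$ lies in $[-3,3]^d$. It is orthogonal to $q_t$, and therefore to the current $G^+$. Thus
$$
\|(G+b_t)^+\|_2^2\le\|G^++b_t\|_2^2\le\|G^+\|_2^2+9d.
$$
Since $G$ starts the epoch at zero,
$$
\sum_{t\in I}b_t\le3\sqrt{ds}\,\mathbf 1. \tag{8}
$$

*Surplus.* Let $t'$ be the last round of $I$, and let $u$ be a maximin strategy of $A+W_{t'}$. Accuracy and the monotonicity of widths give, for all $t\in I$,
$$
(A+W_{t'})_{:j_t}\le g_t\le(A+3W_t)_{:j_t}. \tag{9}
$$
The restart rule ensures $r_{t'}\ge r/2$, so Lemma 1 gives $u^\top g_t\ge v+\gamma^2r/48$. The vector
$$
f=(1-r)(x^\star-\ell)+ru
$$
is nonnegative with total mass $a$. Using $g_t\ge A_{:j_t}$ on its first summand, together with (2), we obtain
$$
m^\top A_{:j_t}+f^\top g_t\ \ge\ (1-r)v+r\,u^\top g_t\ \ge\ v+\frac{\gamma^2r^2}{48}.
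$$
The upper bound in (9) gives
$$
p_t^\top A_{:j_t}\ \ge\ m^\top A_{:j_t}+a\,q_t^\top g_t-3a\,q_t^\top W_{t,:j_t}.
$$
Since $f^\top g_t-a\,q_t^\top g_t=f^\top b_t$, the last two displays imply
$$
v-p_t^\top A_{:j_t}\le f^\top b_t+3a\,q_t^\top W_{t,:j_t}-\frac{\gamma^2r^2}{48}. \tag{10}
$$

Now sum (10) over $I$ and apply (7) and (8). Both hold pathwise, so the dependence of $f$ on the end of the epoch is harmless. With $a\le2r$, the regret of the epoch is at most
$$
6\bigl(\sqrt d+\sqrt V\bigr)\,r\sqrt s-\frac{\gamma^2}{48}\bigl(r\sqrt s\bigr)^2
\le\frac{432\bigl(\sqrt d+\sqrt V\bigr)^2}{\gamma^2}
\le\frac{864(d+V)}{\gamma^2},
$$
where the first inequality maximizes the quadratic in $r\sqrt s$. □

## D THE CONFIDENCE EVENT

We use two classical inequalities. Hoeffding's lemma says that a random variable $Y\in[0,1]$ satisfies $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for all real $\lambda$ (Hoeffding, 1963); we apply it conditionally. Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $e^L$ with probability at most $e^{-L}$ (Ville, 1939).

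**Lemma 3 (Accuracy and total squared width).** *With probability at least $1-\delta$, every round $t\le T$ is accurate and $\sum_{t=1}^T\mu_t\le3d^2KL$.*

*Proof.* Fix an entry $(i,j)$ and write $N_t=N_{t,ij}$ and $S_t=N_t(\widehat A_{t,ij}-A_{ij})$. By (1) and Hoeffding's lemma, $\exp(\lambda S_t-\lambda^2N_t/8)$ is a supermartingale started at $1$. Apply Ville's inequality to every entry and every
$$
\lambda=\pm\sqrt{8L/n},\qquad n\in\{1,2,4,\dots,2^{K-1}\}.
$$
Outside an event of probability at most $2d^2Ke^{-L}=\delta/2$, all these processes stay below $e^L$. If $N_t\ge1$, choose $n$ in the grid with $N_t\le n<2N_t$. Then $\sqrt{8L/n}\,|S_t|\le2L$, so
$$
|S_t|\le\sqrt{nL/2}\le\sqrt{N_tL}.
$$
The estimation error is also always at most $1$. This proves accuracy.

Next let $Z_t=W_{t,i_tj_t}^2\in[0,1]$. Given the past and $j_t$, its mean is $\mu_t$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the conditional mean of $e^{-Z_t}$ is at most $e^{-\mu_t/2}$. Hence $\exp\sum_{k\le t}(\mu_k/2-Z_k)$ is a supermartingale. Outside an event of probability at most $e^{-L}\le\delta/2$,
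$$
\sum_t\mu_t\le2\sum_tZ_t+2L.
$$
The visits to any one entry contribute at most
$$
1+\sum_{n=1}^{T-1}\frac Ln\le1+L(K-1)\le KL
$$
to $\sum_tZ_t$. Therefore $\sum_t\mu_t\le2d^2KL+2L\le3d^2KL$. □

## E PROOF OF PROPOSITION 1

*Proof.* If $v(A_{-j})\le v$ for some $j$, the minimax theorem gives $y\in\Delta_d$ with $y_j=0$ and $Ay\le v\mathbf 1$. Then $(x^\star,y)$ is a second equilibrium. Hence $\gamma>0$.

Put $B=A-v\mathbf 1\mathbf 1^\top$, so that $B^\top x^\star=0$ and $By^\star=0$ by (2). Suppose $B^\top w=0$. For small $\eta>0$, the vector $x^\star+\eta w$ is positive, and its normalization earns $v$ against every column. By uniqueness, $w$ is a multiple of $x^\star$. The range of $B$ is therefore the orthogonal complement of $x^\star$.

Fix a row $i$, with coordinate vector $e_i$. The vector $\mathbf 1-e_i/x_i^\star$ is orthogonal to $x^\star$, so it equals $Bh$ for some $h\in\mathbb R^d$. Subtracting $\min_k(h_k/y_k^\star)\,y^\star$ from $h$, we may assume that $h\ge0$ and that $h_j=0$ for some $j$. Then (3) gives
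$$
\gamma\|h\|_1\le(z^{(j)})^\top Bh=1-z^{(j)}_i/x_i^\star\le1.
$$
For every $x\in\Delta_d$, it follows that
$$
\Bigl|1-\frac{x_i}{x_i^\star}\Bigr|=|x^\top Bh|\le\|B^\top x\|_\infty\|h\|_1\le\frac1\gamma\max_k\bigl|x^\top A_{:k}-v\bigr|.
$$
This is (6). □
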